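# A SHORT PROOF OF DIRECTIONAL FALSE DISCOVERY RATE CONTROL WITH DATA MASKING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The ZDIRECT algorithm declares the signs of effects $\mu_1,\dots,\mu_m$ from independent z-values $z_i\sim N(\mu_i,1)$ by unmasking the data step by step. Its control of the directional false discovery rate (dFDR) was established by martingale arguments. We give a self-contained proof that consists of one change of variables and one counting argument, adapting the leave-one-out technique of Barber, Candès and Samworth. It uses no filtration, optional stopping or binomial calculation. The proof also covers independent statistics with known, positive, symmetric null densities and monotone likelihood ratios, and it allows the unmasking rule to see the current numbers of candidate rejections and acceptances.

*2000 Mathematics Subject Classification.* 62H15.
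*Key words and phrases.* directional false discovery rate, data masking, leave-one-out argument.

## 1. Introduction

In large-scale testing, the direction of an effect is often of more interest than whether the effect is exactly zero (Tukey, 1991). The basic model for this question has independent z-values $z_i\sim N(\mu_i,1)$, $i=1,\dots,m$, with fixed unknown means, some of which may vanish. A procedure selects a set $\mathcal R$ of indices and declares $\mu_i$ to have the sign of $z_i$ for each $i\in\mathcal R$. The aim is to keep the directional false discovery rate

$$
\mathrm{dFDR}=\mathbb E_\mu\left[\frac{|\{i\in\mathcal R:\operatorname{sgn}(z_i)\ne\operatorname{sgn}(\mu_i)\}|}{1\vee|\mathcal R|}\right] \tag{1.1}
$$

at or below a target $q\in(0,1)$.

Benjamini and Yekutieli (2005) achieved this with a procedure based on two-sided p-values. Leung (2022) proposed ZDIRECT, which instead learns from partially masked z-values in the manner of Lei and Fithian (2018) and Leung and Sun (2022). His Theorem 3.1 states that it controls (1.1) whatever working model guides the unmasking. The journal version (Leung and Tran, 2024, Theorem 3.1) extends the guarantee to monotone likelihood ratio families.

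To our knowledge, the existing proofs of this theorem are all martingale arguments. The one in Leung (2022) conditions on a random set of "null" indices, following Barber and Candès (2019). It then builds a filtration, checks that the algorithm terminates at a stopping time, and invokes Lemma 2 of Lei and Fithian (2018). Much of the work lies in that lemma, whose proof combines an auxiliary randomization, a supermartingale, optional stopping and a binomial calculation.

Here we prove the theorem without any of these steps. The plan is to alter one observation at a time and then show that the altered problems share a denominator. It comes from the leave-one-out analysis of the knockoff filter by Barber, Candès and Samworth (2020, proof of Theorem 2). Their technique has since been used to bound a modified FDR for a masking procedure (Deng, He and Zhang, 2023), and recent single-flip arguments for knockoff-type rules appear in Deng and Fu (2026), Soloff (2026) and Zhang (2026). The knockoff filter scans a ranking that is fixed by the magnitudes of its statistics, whereas ZDIRECT builds its ranking from the data it reveals. Our contribution is to observe that the comparison of altered problems needs no ranking at all, and that sign errors can be handled with no null set and no conditioning.

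Section 2 describes the algorithm and states the theorem, Section 3 comments on the argument, and Appendix A contains the complete proof.

**Notation.** We write $[m]=\{1,\dots,m\}$ and $a\vee b=\max(a,b)$. The indicator function is $\mathbf 1(\cdot)$, and $\operatorname{sgn}(x)=\mathbf 1(x>0)-\mathbf 1(x<0)$. The expectation $\mathbb E_\mu$ is taken with $\mu_1,\dots,\mu_m$ held fixed.

## 2. Directional false discovery rate control of ZDIRECT

It costs nothing to work under the following assumption.

**(A)** The variables $z_1,\dots,z_m$ are independent, and $z_i$ has a density $f_{i,\mu_i}$. Each null density $f_{i,0}$ is known, positive and symmetric about zero. The ratio $f_{i,\mu_i}/f_{i,0}$ is non-decreasing if $\mu_i\ge0$ and non-increasing if $\mu_i\le0$.

The normal-means model satisfies (A), because the ratio is then $\exp(\mu_i z-\mu_i^2/2)$. So does the setting of Leung and Tran (2024, Assumptions 1 and 2).

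Let $F_i$ be the distribution function of $f_{i,0}$, and put $u_i=F_i(z_i)$. Since $F_i(0)=1/2$, the sign of $z_i$ is that of $u_i-1/2$. With probability one, $\mathbf u=(u_1,\dots,u_m)$ lies in

$$
\Omega=\big((0,1)\setminus\{1/4,1/2,3/4\}\big)^m,
$$

and we work on this set throughout. Call $u_i$ *outer* if $u_i<1/4$ or $u_i>3/4$, and *inner* otherwise. Its *reflection* is

$$
\check u_i=\begin{cases}1/2-u_i&\text{if }u_i<1/2,\\ 3/2-u_i&\text{if }u_i>1/2.\end{cases}
$$

Reflection is an involution that preserves Lebesgue measure and exchanges outer values with inner ones.

At step $t=0,1,\dots$, the algorithm holds a *masked set* $\mathcal M_t\subseteq[m]$. This splits into a candidate rejection set and a candidate acceptance set,

$$
\mathcal R_t=\{i\in\mathcal M_t:u_i\text{ is outer}\},\qquad \mathcal A_t=\{i\in\mathcal M_t:u_i\text{ is inner}\}.
$$

The *view* at step $t$ consists of the unordered pair $\{u_i,\check u_i\}$ for each $i\in\mathcal M_t$, the value $u_i$ for each $i\notin\mathcal M_t$, and the two counts $|\mathcal A_t|$ and $|\mathcal R_t|$. If

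$$
\frac{1+|\mathcal A_t|}{1\vee|\mathcal R_t|}\le q, \tag{2.1}
$$

the algorithm stops and declares the sign $\operatorname{sgn}(z_i)$ for each $i\in\mathcal R_t$. If $\mathcal M_t$ is empty, it stops with no discoveries. Otherwise it moves on to a new set $\mathcal M_{t+1}$. The masked sets may be chosen by any fixed measurable rules that obey two conditions:

**(C1)** $\mathcal M_0$ is determined by the pairs $\{u_i,\check u_i\}$, $i\in[m]$, and $\mathcal M_{t+1}$ is determined by the views at steps $0,\dots,t$.

**(C2)** $\mathcal M_{t+1}\subsetneq\mathcal M_t$.

By (C2), the algorithm stops at some step $\hat t\le m$.

This description includes the algorithm of Leung and Tran (2024), in which $\mathcal M_0=[m]$. It also includes that of Leung (2022), which is phrased in terms of thresholds $s_{i,l,t}<1/4$ and $s_{i,r,t}>3/4$ that are updated from the masked data, starting from values that use no more than the pairs. There, $i\in\mathcal M_t$ exactly when the outer member of $\{u_i,\check u_i\}$ is below $s_{i,l,t}$ or above $s_{i,r,t}$. Neither paper lets the updates use the two counts. We allow this, as Lei and Fithian (2018) do.

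**Theorem 2.1** (Exact dFDR control of ZDIRECT; Leung, 2022; Leung and Tran, 2024). *Suppose that $z_i\sim N(\mu_i,1)$, $i\in[m]$, are independent, or more generally that (A) holds. For every $q\in(0,1)$ and all rules satisfying (C1) and (C2),*

$$
\mathbb E_\mu\left[\frac{|\{i\in\mathcal R_{\hat t}:\operatorname{sgn}(z_i)\ne\operatorname{sgn}(\mu_i)\}|}{1\vee|\mathcal R_{\hat t}|}\right]\le q.
$$

The proof (Appendix A) rests on two facts. First, an outer value with the wrong sign is no more likely than its reflection. Second, the algorithm cannot tell apart two data sets that differ only in which of two masked observations is the outer one.

## 3. Discussion

The proof shows where each ingredient of the theorem is used. The "1" in (2.1) pays for the single observation that is reflected. Independence and monotonicity serve only to give the density inequality (A.2), so the conclusion holds for any joint density of $\mathbf u$ that satisfies it. Rules that use external randomness independent of the data are covered by fixing that randomness.

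Dispensing with conditioning also removes a delicate step. Appendix D of Leung (2022) conditions on both its random null set and the pairs $\{u_i,\check u_i\}$. When $\mu_i\neq0$, these together determine whether $u_i$ is inner, so the conditional probability bound used there does not hold as written. That argument can be repaired by taking the null set to be $\{i:\operatorname{sgn}(z_i)\ne\operatorname{sgn}(\mu_i)\}$, which the pairs already determine. This remark concerns only the 2022 version, and the issue does not arise below.

## Appendix A. Proof of Theorem 2.1

Write $\mathcal R(\mathbf u)$ and $\mathcal A(\mathbf u)$ for the final sets $\mathcal R_{\hat t}$ and $\mathcal A_{\hat t}$ when the algorithm is run on $\mathbf u\in\Omega$. Let $\mathbf u^{(i)}\in\Omega$ be $\mathbf u$ with its $i$th coordinate reflected, and put

$$
r_i(\mathbf u)=\frac{\mathbf 1(i\in\mathcal R(\mathbf u))}{1\vee|\mathcal R(\mathbf u)|}.
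$$

We begin with a deterministic bound.

**Lemma A.1.** *For every $\mathbf u\in\Omega$, we have $\sum_{i=1}^m r_i(\mathbf u^{(i)})\le q$.*

*Proof.* Let $J=\{i:i\in\mathcal R(\mathbf u^{(i)})\}$ be the set of indices with a non-zero term. We may assume that $J$ is not empty. Since discoveries are outer, $u_i$ is inner for every $i\in J$.

Take distinct $i,j\in J$. The vectors $\mathbf u^{(i)}$ and $\mathbf u^{(j)}$ have the same unordered pairs and agree outside $\{i,j\}$. In each of them, exactly one of the coordinates $i,j$ is outer. They therefore give the same view under any masked set that contains both $i$ and $j$.

It follows by induction that the runs on $\mathbf u^{(i)}$ and $\mathbf u^{(j)}$ have the same masked sets throughout. By (C1), they start from the same $\mathcal M_0$. Suppose both reach step $t$ with the same earlier views and the same $\mathcal M_t$. By (C2), this set contains $i$, which the first run eventually discovers, and $j$, which the second run eventually discovers. So the views at step $t$ agree, and the runs either both stop or both move to the same $\mathcal M_{t+1}$.

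In particular, $j$ is still masked when the run on $\mathbf u^{(i)}$ ends. As it is inner in that run, $j\in\mathcal A(\mathbf u^{(i)})$. Thus $J\subseteq\{i\}\cup\mathcal A(\mathbf u^{(i)})$ for each $i\in J$. The run on $\mathbf u^{(i)}$ makes a discovery, so it ends with (2.1) satisfied, and

$$
|J|\le1+|\mathcal A(\mathbf u^{(i)})|\le q\,|\mathcal R(\mathbf u^{(i)})|.
$$

Each of the $|J|$ non-zero terms $1/|\mathcal R(\mathbf u^{(i)})|$ is therefore at most $q/|J|$. $\square$

*Proof of Theorem 2.1.* By (A), $\mathbf u$ has density $h(\mathbf u)=\prod_i h_i(u_i)$, where $h_i=(f_{i,\mu_i}/f_{i,0})\circ F_i^{-1}$. The function $h_i$ is non-decreasing if $\mu_i\ge0$ and non-increasing if $\mu_i\le0$.

A discovery $i$ has the wrong sign exactly when $\mathbf u$ belongs to

$$
W_i=\{\mathbf u\in\Omega:\ (u_i<1/4\text{ and }\mu_i\ge0)\ \text{ or }\ (u_i>3/4\text{ and }\mu_i\le0)\}. \tag{A.1}
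$$

In the first case $\check u_i>u_i$, and in the second $\check u_i<u_i$. Either way $h_i(u_i)\le h_i(\check u_i)$, so

$$
h(\mathbf u)\le h(\mathbf u^{(i)})\qquad\text{for all }\mathbf u\in W_i. \tag{A.2}
$$

The map $\mathbf u\mapsto\mathbf u^{(i)}$ is an involution of $\Omega$ that preserves Lebesgue measure. Applying (A.2), this change of variables and Lemma A.1 in turn gives

$$
\begin{aligned}
\mathrm{dFDR}=\sum_{i=1}^m\int_{W_i}r_i(\mathbf u)\,h(\mathbf u)\,d\mathbf u
&\le\sum_{i=1}^m\int_\Omega r_i(\mathbf u)\,h(\mathbf u^{(i)})\,d\mathbf u\\
&=\int_\Omega\sum_{i=1}^m r_i(\mathbf u^{(i)})\,h(\mathbf u)\,d\mathbf u\ \le\ q. \qquad\square
\end{aligned}
$$
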